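# Quickest Flows Determine the Time Complexity of High-Dimensional Decentralized Nonconvex Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed decentralized methods are meant to save time on links of limited bandwidth. We determine how much time is needed on any fixed, known, strongly connected directed network with integer link capacities and delays. Let $\tau$ be the time that a quickest flow takes to carry $p$ bits between the worst ordered pair of agents, where $p$ is the dimension. In the worst case over local functions whose smoothness constants have mean $L$, finding an $\epsilon$-stationary point from an initial gap $\Delta$ takes time $\Theta(\tau L\Delta/\epsilon^2)$. Under the Polyak-Łojasiewicz condition with constant $\mu$, reaching a gap $\epsilon\ll\Delta$ takes time $\Theta(\tau (L/\mu)\log(\Delta/\epsilon))$. The constants are absolute. These characterizations assume that $p$ exceeds the multiplier of $\tau$ by a logarithmic factor, and that $L\Delta/\epsilon^2$, respectively $L/\mu$, is at least logarithmic in $p$ and the number of agents. The lower bounds hold for all randomized algorithms, with arbitrary encodings and unlimited local computation. The upper bounds are attained by a coded push-pull method with shared randomness.

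## I. Introduction

We consider $n$ agents that cooperate over a directed network to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is private to agent $i$.

Push-pull methods [2], [3] distribute decision variables along one subgraph and collect gradient information along another. A compressed version was given in [4]. The RCPP method of Liao, Li, Pu and Chang [1] adds dynamic scaling [5] and tolerates both relative and absolute compression errors. It converges sublinearly on nonconvex problems and linearly under the Polyak-Łojasiewicz (PL) condition. Further classes of compressors are treated in [6]. These guarantees count iterations, and they deteriorate as compression becomes coarser. They leave open the question that motivates compression: *on a given network, how fast can (1) be solved when the algorithm and the encoding can both be chosen freely?*

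Most lower bounds restrict the algorithm. Those in [7]–[9] concern span-based or zero-respecting methods, on specially chosen graphs or with specially chosen compressors. The closest work is by Tyurin [10], who obtains time bounds in terms of cuts for networks with limited bandwidth. His lower bound tracks the transmitted coordinates of a zero-chain function split between two workers, so it does not cover arbitrary encodings. Bit lower bounds for unrestricted protocols are known for convex problems [11]–[13], but they do not contain the factor $L\Delta/\epsilon^2$ or $L/\mu$.

In this paper we show that the answer is governed by flows over time, introduced by Ford and Fulkerson [14]. Our contributions are the following.

- We prove time lower bounds for all randomized algorithms, on every strongly connected directed network, in high dimension. In the hard instance, each of many successive stages requires $\Omega(p)$ new bits to cross the network, and bits sent in advance do not help.
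- We propose a coded push-pull method for a known network with shared randomness. Its amortized time per iteration is within an absolute constant of the time to send $p$ bits between the worst pair of agents.
- The bounds match up to absolute constants, for both nonconvex and PL objectives, in the parameter ranges of Theorems 1 and 2. This holds on every such network when the mean smoothness constant is prescribed. With equal constants it holds, for example, on rings, tori, stars and complete graphs.
- We exhibit a network on which the optimal time exceeds the sum of the diameter bound and the minimum-cut bound by a factor $\Omega(n)$.

Table I compares these results with earlier work.

**Table I. Lower bounds for distributed optimization.**

| References | Algorithms covered | Resource | Network |
|---|---|---|---|
| [7], [8] | span-based | rounds of exact vectors | chosen graphs |
| [9] | zero-respecting | compressed rounds | server and workers |
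| [10] | coordinate-transmitting | time | given graph, through cuts |
| [11]–[13] | arbitrary encodings (convex problems) | total bits | two parties or a coordinator |
| **This paper** | **arbitrary** | **time** | **given digraph, through flows over time** |

Several ingredients come from earlier work. Optimality on each individual network was developed for graph problems in [15], and pointer chasing was used for network time bounds in [16]. Our algorithm combines linear network coding [17], its reversal for computing sums [18], Kashin's representation [19], and a tree-structured form [21] of recursive gradient estimation [20]. The hard function borrows the chain of [22], the smooth progress indicator of [23], and the geometric scaling of [24]. Communication gadgets were embedded in local search in [25], and set intersection was combined with pointer chasing in [26]. Our resampling argument is related to presampling for random oracles [27]. To our knowledge, the new elements are a chain whose stages all reuse one long register, and the argument that charges a full flow time to each stage.

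Section II specifies the model, and Section III presents the method. Section IV states the complexity results, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$, and $\log$ has base 2. Total variation distance is denoted by $\mathrm{TV}$. The letter $C$ denotes a sufficiently large absolute constant whose value may change. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. Problem Formulation

### A. Communication graphs and objective functions

**Assumption 1.** The graph $\mathcal G=([n],\mathcal E)$ is directed and strongly connected, with $n\ge2$. Parallel links are allowed. Link $e$ has an integer capacity $b_e\ge1$ and an integer delay $d_e\ge1$. At each time $k=0,1,\dots$, its tail sends a string of $b_e$ bits, which arrives at time $k+d_e$.

We write $W=\sum_e(b_e+d_e)$. It enters the results only through a logarithm in the dimension requirement.

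**Assumption 2.** Each $f_i$ is $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz, with $L_i\ge0$. Moreover, $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

We set $\mathbf L=(L_1,\dots,L_n)$ and $L=\frac1n\sum_iL_i>0$. Thus $L$ is the mean of the constants, whereas [1] uses their maximum. For $A\subseteq[n]$, let $L_A=\frac1n\sum_{i\in A}L_i$.

**Assumption 3.** For some $\mu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.

In an *algorithm*, each string sent by agent $i$, and its output, is an arbitrary function of $f_i$, a shared random seed, and the strings that have reached $i$. The network and the parameters $\mathbf L,\Delta,\mu,\epsilon$ are public. Local computation takes no time. The model therefore includes every finite-bit compressor, as well as local steps, higher-order information and coding at relays.

Let $\mathsf T_{\rm nc}(\mathbf L)$ be the least $K$ for which some algorithm has the following property. On every instance satisfying Assumption 2, with probability at least $2/3$, all agents output at time $K$ the same point $x$, and $\|\nabla f(x)\|\le\epsilon$. Define $\mathsf T_{\rm pl}(\mathbf L)$ in the same way under Assumptions 2 and 3, with the goal $f(x)-f^*\le\epsilon$. Let $\mathsf T^*_{\rm nc}$ and $\mathsf T^*_{\rm pl}$ be the maxima of these quantities over all $\mathbf L$ with mean $L$. The network stays fixed throughout.

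### B. The quickest-flow time

The *time-expanded network* $\mathcal G^\theta$ has nodes $(i,k)$ for $i\in[n]$ and $0\le k\le\theta$. A link $e$ from $i$ to $j$ gives arcs $(i,k)\to(j,k+d_e)$ of capacity $b_e$. Storage arcs $(i,k)\to(i,k+1)$ have infinite capacity.

For a nonempty set $A$, an agent $j\notin A$ and a volume $V>0$, let $\tau(A,j;V)$ be the least $\theta$ such that $\mathcal G^\theta$ carries a flow of value $V$ from $A\times\{0\}$ to $(j,\theta)$. For disjoint nonempty sets $A,B$, define

$$\tau(A,B;V)=\min_{j\in B}\tau(A,j;V),\qquad \tau_{\mathcal G}(V)=\max_{i\ne j}\tau(\{i\},j;V).$$

These times can be found by binary search using static minimum-cost flows [14]. Flows can be run one after another, so each of these times satisfies

$$\tau(aV)\le a\,\tau(V)\quad\text{for integers }a\ge1. \tag{2}$$

Using a single path shows that $\tau_{\mathcal G}(p)\le W+p$.

## III. Proposed Coded Push-Pull Method

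### A. Dynamic scaling and coded communication

Kashin's theorem [19] provides a matrix $\mathbf K\in\mathbb R^{p\times2p}$ of operator norm at most 1 with the following property. Every $v\in\mathbb R^p$ can be written as $v=\mathbf Ka/\sqrt{2p}$ with $\|a\|_\infty\le C\|v\|$.

Let $\mathcal C(v)\in\mathbb Z^{2p}$ be obtained by rounding each entry of such an $a$ to a nearest integer. For a scale $s>0$, put $\mathcal Q_s(v)=s\mathbf K\mathcal C(v/s)/\sqrt{2p}$. Then

$$\|\mathcal Q_s(v)-v\|\le s,\qquad \|\mathcal C(v/s)\|_\infty\le C(1+\|v\|/s). \tag{3}$$

In the terminology of [1], this is a dynamically scaled compressor with absolute error. Its decoder is linear, so compressed vectors can be added inside the network.

**Lemma 1.** *Let $U\subseteq[n]$, let $q>|U|$ be prime, and let $V\ge1$ be an integer. Under Assumption 1, each of the following operations can be completed in time $\lceil\log q\rceil\,\tau_{\mathcal G}(V)$.*

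- *Pull: every agent in $U$ learns a vector in $\mathbb F_q^V$ held by agent 1.*
- *Push: agent 1 learns the sum of vectors in $\mathbb F_q^V$ held by the agents in $U$.*

*Proof.* See Appendix B. ∎

An integer vector is determined by its residue modulo $q$ if its entries have magnitude below $q/2$. In a push, only the sum has to satisfy this bound.

### B. The method

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. Set

$$\xi=\epsilon/72,\qquad \gamma=\xi/L,\qquad J=\lceil L\Delta/\xi^2\rceil,\qquad s_t=\xi2^{-\nu(t)}.$$

For $1\le t<J$, the shared seed selects a list $I_t$ of $16^{\nu(t)}$ agents. All entries of all lists are independent, and each equals $i$ with probability $L_i/(nL)$. Let $U_t$ be the set of agents that appear in some list $I_{t'}$ with $t\le t'<t+2^{\nu(t)}$.

The subroutine $\mathrm{Full}(x)$ is used at points known to all agents. Each agent rounds $\nabla f_i(x)$ to the grid $(\xi/\sqrt p)\mathbb Z^p$. The integer vectors are pushed, and agent 1 forms the average of the rounded gradients. The result is within $\xi$ of $\nabla f(x)$.

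> **Algorithm 1: One trial of coded push-pull**
>
> **Input:** a common point $x^0$ with $f(x^0)-f^*\le\Delta$, and an accuracy $\epsilon$.
>
> 1. Set $g^0=\mathrm{Full}(x^0)$.
> 2. For $t=1,\dots,J-1$:
>    - (a) Agent 1 sets $x^t=x^{t-1}-\gamma\,\mathcal Q_{1/4}(g^{t-1}/\|g^{t-1}\|)$, with $0/0=0$.
>    - (b) Pull the integer coefficients of $x^t-x^{t^-}$ to $U_t$.
>    - (c) Each $i\in I_t$ computes $v_i=\frac L{L_i}\big(\nabla f_i(x^t)-\nabla f_i(x^{t^-})\big)$.
>    - (d) Push $\sum_{i\in I_t}\mathcal C(v_i/s_t)$, counting multiplicities. Agent 1 sets $g^t=g^{t^-}+16^{-\nu(t)}\sum_{i\in I_t}\mathcal Q_{s_t}(v_i)$.
> 3. Draw $\hat t$ uniformly from $\{0,\dots,J-1\}$. Pull the integer coefficients of $x^{\hat t}-x^0$ to all agents.
> 4. Accept if $\|\mathrm{Full}(x^{\hat t})\|\le3\epsilon/4$, and pull the verdict to all agents.
>
> **Output:** $x^{\hat t}$ and the verdict.

The integer coefficients of a displacement are the sums of the vectors $\mathcal C(\cdot)$ used in the corresponding steps 2(a). Most iterations address only a few agents, while the others act as relays. A small field then suffices, which avoids a factor $\log n$ per iteration.

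## IV. Complexity Analysis

### A. Key auxiliary results

The first result gives the upper bounds.

**Lemma 2.** *Under Assumption 1, with $L_i$-smooth local functions, a trial can be run in a fixed time $O\big((L\Delta/\epsilon^2+\log(np))\,\tau_{\mathcal G}(p)\big)$. It accepts with probability at least $1/2$. Every accepted point $x$ satisfies $\|\nabla f(x)\|\le\epsilon$.*

*Proof.* See Appendix C. ∎

For the lower bounds, fix an integer $S\ge1$ such that

$$p\ge C\,S\log(pW). \tag{4}$$

Put $\Lambda=pW$, $N=\Lambda^6$ and $m=\lceil24\ln N\rceil$. Lemma 5 in Appendix A provides two families of unit vectors, each with pairwise distances at least 1:

- *codewords* $\mathbf c(\kappa,\lambda)\in\mathbb R^m$, indexed by a *key* $\kappa\in[N]$ and a *label* $\lambda\in[N^2]$;
- a set $\mathcal P\subset\mathbb R^{\lfloor p/2\rfloor}$ of *pointers*, with $2^{p/12}\le|\mathcal P|\le2^{p/2}$.

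There are $2S$ stages. One group of agents holds a table $\mathsf a=(\pi_0,(\alpha_s,\pi_s)_{s\in[2S]})$, and another holds $\mathsf b=(\beta_s,\omega_s)_{s\in[2S]}$, where

$$\pi_0\in\mathcal P,\qquad \alpha_s,\beta_s:[N]\to[N^2],\qquad \pi_s:[N]\to\mathcal P,\qquad \omega_s:\mathcal P\to[N].$$

In the *planted distribution*, we first draw independent uniform secrets: pointers $\mathbf q_1,\dots,\mathbf q_{2S+1}$, keys $\kappa_1,\dots,\kappa_{2S}$ and labels $\lambda_1,\dots,\lambda_{2S}$. We then draw the tables uniformly subject to $\pi_0=\mathbf q_1$ and, for every $s\in[2S]$,

$$\alpha_s(\kappa_s)=\lambda_s,\qquad \pi_s(\kappa_s)=\mathbf q_{s+1}, \tag{5}$$

$$\beta_s(\kappa_s)=\lambda_s,\qquad \omega_s(\mathbf q_s)=\kappa_s. \tag{6}$$

A planted pair is *regular* if, for every $s$, the key $\kappa_s$ is the only solution of $\alpha_s(\kappa)=\beta_s(\kappa)$. By a union bound, regularity fails with probability at most $2S/N$. Write $\mathbf w_s=\mathbf c(\kappa_s,\lambda_s)$.

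**Remark 1.** There are two evident ways to find $\kappa_s$. One is to compare $\alpha_s$ with $\beta_s$, but these tables are too large to transmit in the available time. The other is to carry the long pointer $\mathbf q_s$ to an agent that holds $\omega_s$. Once a key is found, its short label certifies it. The pointer can then be erased, so all stages can use the same $\lfloor p/2\rfloor$ coordinates.

Given scales $\sigma_1\ge\dots\ge\sigma_{2S}>0$, write

$$x=(\sigma_1u_1,\sigma_1z_1,\dots,\sigma_{2S}u_{2S},\sigma_{2S}z_{2S},\,y),$$

where $u_s\in\mathbb R$, $z_s\in\mathbb R^m$ and $y\in\mathbb R^{\lfloor p/2\rfloor}$. These variables fit into $\mathbb R^p$ by (4), and any remaining coordinates are ignored.

**Lemma 3.** *There are absolute constants $\ell\ge1\ge\eta>0$ and nonnegative $\ell$-smooth functions $F_{\mathsf a}$ and $F_{\mathsf b}$, each determined by its own table and the scales, with the following properties. For a regular planted pair, $F=F_{\mathsf a}+F_{\mathsf b}$ satisfies $\min F=0$ and $F(0)\le\ell\sum_s\sigma_s^2$. For every $x$, with $G=\|\nabla F(x)\|$:*

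1. *if $G\le\eta\sigma_s$, then $\|z_s-\mathbf w_s\|<1/4$;*
2. *$F(x)\ge\sum_{s:\,\|z_s-\mathbf w_s\|\ge1/4}\sigma_s^2$;*
3. *$F(x)\le\ell\big(G^2+\sum_{s:\,\eta\sigma_s<G}\sigma_s^2\big)$.*

*Proof.* See Appendix D. ∎

The next lemma shows that the stages cannot be overlapped in time.

**Lemma 4.** *Suppose Assumption 1 and (4) hold. Let $A,B$ be disjoint nonempty sets of agents, and let $\theta=\tau(A,B;p/24)$. Draw a planted pair, give $\mathsf a$ to every agent in $A$, and give $\mathsf b$ to every agent in $B$. The other agents have no input.*

*Suppose that, in a deterministic protocol, agent 1 announces one guess for each of $\kappa_S,\dots,\kappa_{2S}$ at a fixed time $K<S\theta$. Then the probability that any guess is correct is at most $1/10$.*

*Proof.* See Appendix E. ∎

### B. General nonconvex case

In both theorems, $A$ and $B$ are any disjoint nonempty sets of agents, and $L_*=\min\{L_A,L_B\}$.

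**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) For every $\mathbf L$ and every dimension,*
$$\mathsf T_{\rm nc}(\mathbf L)\le C\Big(\frac{L\Delta}{\epsilon^2}+\log(np)\Big)\tau_{\mathcal G}(p).$$

*(b) If $C\le L_*\Delta/\epsilon^2\le p/(C\log(pW))$, then*
$$\mathsf T_{\rm nc}(\mathbf L)\ge\frac1C\,\frac{L_*\Delta}{\epsilon^2}\,\tau(A,B;p).$$

*(c) If $C\log(np)\le L\Delta/\epsilon^2\le p/(C\log(pW))$, then*
$$\mathsf T^*_{\rm nc}=\Theta\Big(\frac{L\Delta}{\epsilon^2}\,\tau_{\mathcal G}(p)\Big).$$

*Proof.* See Appendix F. ∎

**Remark 2.** In the range of (c), the optimal time has the order of sending one bit per coordinate between the worst pair of agents, once per step of gradient descent. No choice of relative or absolute compression errors improves this order, and neither does any amount of local work. The lower bound holds even if only agent 1 must produce an output.

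### C. PL condition

**Theorem 2.** *Under Assumptions 1–3, with $\Delta/\epsilon\ge C$, the following hold.*

*(a) For every $\mathbf L$ and every dimension,*
$$\mathsf T_{\rm pl}(\mathbf L)\le C\Big(\frac L\mu+\log(np)\Big)\log\Big(\frac\Delta\epsilon\Big)\,\tau_{\mathcal G}(p).$$

*(b) If $L_*/\mu\ge C$ and $p\ge C(L_*/\mu)\log(\Delta/\epsilon)\log(pW)$, then*
$$\mathsf T_{\rm pl}(\mathbf L)\ge\frac1C\,\frac{L_*}\mu\log\Big(\frac\Delta\epsilon\Big)\,\tau(A,B;p).$$

*(c) If $L/\mu\ge C\log(np)$ and $p\ge C(L/\mu)\log(\Delta/\epsilon)\log(pW)$, then*
$$\mathsf T^*_{\rm pl}=\Theta\Big(\frac L\mu\log\Big(\frac\Delta\epsilon\Big)\,\tau_{\mathcal G}(p)\Big).$$

*Proof.* See Appendix G. ∎

**Remark 3.** The lower bounds in parts (c) place the objective on two agents. Parts (b) also apply when all $L_i$ equal $L$. In the ranges of parts (c), they match the upper bounds whenever two sets, each containing at least a quarter of the agents, satisfy $\tau(A,B;p)=\Omega(\tau_{\mathcal G}(p))$. Note that $\tau(A,B;p)$ is the time to reach a *single* agent of $B$. The agents of $B$ cannot pool their incoming capacities, although they hold the same table.

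## V. Examples

In this section all delays are 1, all $L_i$ equal $L$, and $T=L\Delta/\epsilon^2$ lies in the range of Theorem 1(c). In the range of Theorem 2(c), the same conclusions hold for PL objectives with $T=(L/\mu)\log(\Delta/\epsilon)$.

### A. Uniform capacities

Let every link have capacity $b$. The time $\tau(A,j;p)$ is at least the distance from $A$ to $j$, and at least $p$ divided by the incoming capacity of $j$.

On a ring or torus, take for $A$ and $B$ two opposite bands. On a star or complete graph, take two halves, with the center of the star in $A$. Matching upper bounds on $\tau_{\mathcal G}(p)$ come from a shortest path or, in the complete graph, from all paths of length at most two. Remark 3 gives the following optimal times.

| Network | Optimal time |
|---|---|
| Directed ring | $\Theta(T(n+p/b))$ |
| $\sqrt n\times\sqrt n$ torus | $\Theta(T(\sqrt n+p/b))$ |
| Two-way star | $\Theta(T(1+p/b))$ |
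| Complete digraph | $\Theta(T(1+p/(nb)))$ |

### B. Diameter and minimum cut do not suffice

Let $4$ divide $n$ and let $p=n^2$. Take the ring $1\to2\to\dots\to n\to1$ with links of capacity $p$. Add links of capacity 1 in both directions between agent 1 and every other agent. The diameter is at most 2 and every directed cut has capacity at least $p$. These two parameters suggest a time of order $T$.

Let $A$ be the first quarter of the ring and $B$ the last quarter. Consider a path of length at most $\theta\le n/2$ from $A$ to some $j\in B$. It must use a link of capacity 1, and the last such link must lead from agent 1 to one of $j-\theta+1,\dots,j$. Each of these $\theta$ links has $\theta$ copies in $\mathcal G^\theta$, so the flow is at most $\theta^2<p$.

Hence $\tau(A,B;p)>n/2$, while the ring gives $\tau_{\mathcal G}(p)\le n-1$. The optimal time is therefore $\Theta(nT)$.

## VI. Conclusions

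In the stated high-dimensional ranges, the worst-case time of decentralized nonconvex and PL optimization is the product of two factors. One is the iteration count of gradient descent. The other is the quickest-flow time for one bit per coordinate. This holds on every strongly connected directed network and against all algorithms. We have not determined the complexity in low dimension, or for every individual vector $\mathbf L$ on every network, where parts (a) and (b) of the theorems can differ.

## References

[1] Y. Liao, Z. Li, S. Pu, and T.-H. Chang, "A robust compressed push-pull method for decentralized nonconvex optimization," arXiv:2408.01727, 2024.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, 2018.

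[4] Z. Song, L. Shi, S. Pu, and M. Yan, "Compressed gradient tracking for decentralized optimization over general directed networks," *IEEE Trans. Signal Process.*, 2022.

[5] Y. Kajiyama, N. Hayashi, and S. Takai, "Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions," *IEEE Trans. Autom. Control*, 2021.

[6] H. Wang, M. Liwang, Y. Hong, K. H. Johansson, and X. Yi, "Unified communication compression beyond global error bounds for distributed nonconvex optimization," arXiv:2604.10615, 2026.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[8] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," preprint, 2023.

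[9] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[12] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[13] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[14] L. R. Ford and D. R. Fulkerson, "Constructing maximal dynamic flows from static flows," *Oper. Res.*, 1958.

[15] B. Haeupler, D. Wajc, and G. Zuzic, "Universally-optimal distributed algorithms for known topologies," *STOC*, 2021.

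[16] D. Nanongkai, A. Das Sarma, and G. Pandurangan, "A tight lower bound on distributed random walk computation," arXiv:1102.2906, 2011.

[17] S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. Tolhuizen, "Polynomial time algorithms for multicast network code construction," *IEEE Trans. Inf. Theory*, 2005.

[18] B. K. Rai and B. K. Dey, "On network coding for sum-networks," *IEEE Trans. Inf. Theory*, 2012.

[19] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, 2010.

[20] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[21] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

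[22] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[24] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," *COLT*, 2023.

[25] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," *STOC*, 2019.

[26] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," *STOC*, 2019.

[27] D. Unruh, "Random oracles and auxiliary input," *CRYPTO*, 2007.

## Appendix: Proofs

### A. Supplementary lemmas

Both lemmas are standard.

**Lemma 5.** *The set $\{\pm1/\sqrt d\}^d$ contains at least $e^{d/8}$ vectors with pairwise distances at least 1.*

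*Proof.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. Greedy selection gives at least $e^{d/8}$ points at pairwise Hamming distances greater than $d/4$. ∎

For a nonempty subset $\mathcal X$ of a product $\mathcal X_{\rm all}$ of finite sets, define its *deficiency* by $\operatorname{def}\mathcal X=\log(|\mathcal X_{\rm all}|/|\mathcal X|)$.

**Lemma 6.** *Let $X$ be uniform on $\mathcal X$, let $X_1,\dots,X_M$ be distinct coordinates of $X$, and let $\Sigma$ be an $R$-bit function of $X$. Let $Y_i$ be uniform on the alphabet of $X_i$ and independent of $X$. Then*

$$\frac1M\sum_{i=1}^M\mathrm{TV}\big((X_i,\Sigma),(Y_i,\Sigma)\big)\le\sqrt{\frac{\operatorname{def}\mathcal X+R}{M}}.$$

*Proof.* The conditional entropy of $X$ given $\Sigma$ is at least $\log|\mathcal X|-R$. By subadditivity of entropy, the relative entropies of $(X_i,\Sigma)$ with respect to $(Y_i,\Sigma)$ sum to at most $\operatorname{def}\mathcal X+R$. Pinsker's inequality and the Cauchy–Schwarz inequality finish the proof. ∎

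### B. Proof of Lemma 1

We use the linear multicast theorem [17]. Suppose that an acyclic network with unit arcs has $V$ arc-disjoint paths from a source to each of $r$ receivers. Then, over any finite field with more than $r$ elements, a linear code delivers $V$ source symbols to every receiver while sending one symbol per arc.

We may assume $1\notin U$. Put $\theta=\tau_{\mathcal G}(V)$. In $\mathcal G^\theta$, replace each link arc by $b_e$ unit arcs and each storage arc by $V$ unit arcs. By integrality of flows, there are $V$ arc-disjoint paths from $(i,0)$ to $(j,\theta)$ for all $i\ne j$. The theorem, with source $(1,0)$ and receivers $(i,\theta)$ for $i\in U$, gives the pull.

For the push, reverse all arcs and apply the theorem with source $(1,\theta)$ and receivers $(i,0)$ for $i\in U$. After decoding, the transfer matrix to each receiver is the identity. Each entry of a transfer matrix is a sum, over paths, of products of local coding coefficients. Using the same coefficients in the original direction therefore transposes every transfer matrix. The transfer from each $(i,0)$ to $(1,\theta)$ is again the identity, and by linearity agent 1 obtains the sum.

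To implement either code, put $w=\lceil\log q\rceil$ and let node $(i,k)$ act at time $wk$. Its $b_e$ symbols for link $e$ are sent at times $wk,\dots,wk+w-1$. They arrive by time $wk+w-1+d_e\le w(k+d_e)$, as required. ∎

### C. Proof of Lemma 2

*1) Implementation and time.* If $t^->0$, then $\nu(t^-)>\nu(t)$, which gives $U_t\subseteq U_{t^-}$. By induction, after step 2(b) every agent in $U_t$ knows both $x^{t^-}$ and $x^t$. In particular, the agents in $I_t$ can perform step 2(c).

Write $\nu=\nu(t)$. Then $|U_t|\le32^\nu$. Each step has length at most $5\gamma/4$, so

$$\|v_i\|\le\tfrac54\,\xi2^\nu. \tag{7}$$

By (3), the pulled integers are $O(2^\nu)$ and the pushed sum has entries $O(64^\nu)$. Thus a prime with $\log q=O(\nu+1)$ suffices. All agents know the lists from the shared seed, so they know which codes to run. By Lemma 1 and (2), iteration $t$ takes time $O((\nu(t)+1)\tau_{\mathcal G}(p))$. Also, $\sum_{1\le t<J}(\nu(t)+1)\le2J$.

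Since $f$ is $L$-smooth, every iterate satisfies

$$\|\nabla f(x^t)\|\le\sqrt{2L\Delta}+\tfrac54\xi J\le3\xi J.$$

The integer sum in $\mathrm{Full}$ therefore has entries of magnitude at most $n(3J\sqrt p+1)$, however large the individual gradients are. Steps 1, 3 and 4 take time $O(\log(npJ)\,\tau_{\mathcal G}(p))$. This proves the time bound.

*2) Estimation error.* The points $x^t$ and $x^{t^-}$ depend only on $I_1,\dots,I_{t-1}$. Conditionally on these lists, the vectors $v_i$ for the entries of $I_t$ are independent, with mean $\nabla f(x^t)-\nabla f(x^{t^-})$. By (7), their average has expected error at most $\frac54\xi2^{-\nu}$. Compression adds at most $\xi2^{-\nu}$.

The positive terms of the sequence $t,t^-,(t^-)^-,\dots$ have distinct values of $\nu$. Hence $e_t=\|g^t-\nabla f(x^t)\|$ satisfies

$$\mathbb E e_t\le\xi+\tfrac94\xi\sum_{\nu\ge0}2^{-\nu}=\tfrac{11}2\xi.$$

*3) Descent.* Let $d^t=\mathcal Q_{1/4}(g^t/\|g^t\|)$. By (3),

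$$\langle\nabla f(x^t),d^t\rangle\ge\tfrac34\|g^t\|-\tfrac54e_t\ge\tfrac34\|\nabla f(x^t)\|-2e_t.$$

Define $x^J$ by one further step 2(a). For $0\le t<J$, smoothness gives

$$f(x^{t+1})\le f(x^t)-\gamma\big(\tfrac34\|\nabla f(x^t)\|-2e_t\big)+L\gamma^2.$$

Summing and taking expectations,

$$\mathbb E\|\nabla f(x^{\hat t})\|\le\frac43\Big(\frac\Delta{\gamma J}+11\xi+\xi\Big)\le18\xi=\frac\epsilon4.$$

With probability at least $1/2$, the gradient norm is at most $\epsilon/2$, and then the trial accepts. Conversely, acceptance implies $\|\nabla f(x^{\hat t})\|\le3\epsilon/4+\xi\le\epsilon$. ∎

### D. Proof of Lemma 3

*1) Construction.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. In any dimension, put

$$\phi(v)=(1-\|v\|^2)\chi(\|v\|),\qquad h(v)=\int_0^{\|v\|}\big(\min\{t,8-t\}\big)_+\,dt.$$

Then $0\le h\le16$, $\|\nabla h\|\le4$, and $h$ is 1-smooth. Moreover, $h(v)=\|v\|^2/2$ for $\|v\|\le4$. For scalar $u$, let $\psi(u)=h(u_+)$.

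Define two functions that test labels,

$$\Phi^{\mathsf a}_s(z)=\sum_\kappa\phi\big(z-\mathbf c(\kappa,\alpha_s(\kappa))\big),\qquad \Phi^{\mathsf b}_s(z)=\sum_\kappa\phi\big(z-\mathbf c(\kappa,\beta_s(\kappa))\big).$$

Define the lookup maps by $P_1=\pi_0$ and

$$P_{s+1}=\sum_\kappa\chi\big(\|z_s-\mathbf c(\kappa,\alpha_s(\kappa))\|\big)\,\pi_s(\kappa),$$

$$Z_s=\sum_{\mathbf q\in\mathcal P}\chi(\|y_s-\mathbf q\|)\;\mathbf c\big(\omega_s(\mathbf q),\beta_s(\omega_s(\mathbf q))\big),\qquad\text{where } y_s=y/\sigma_s.$$

In each of these four sums, at most one term is nonzero at any point. Finally, define the gates

$$\Gamma_s=\chi(u_s)\,\chi\Big(\sum_{r<s}\chi(u_r-\tfrac14)^2\Big).$$

We choose large absolute constants $M_1$, $M_2$, $M_3$ in this order, and put $\eta=1/M_3$. Set

$$\begin{aligned}
F_{\mathsf a}={}&\frac{M_1}2\|y\|^2+\sum_s\sigma_s^2\Big[\frac{M_2}2(u_s-1)^2+\frac12(\|z_s\|-2)_+^2+M_3\psi(u_s)\big(1-\Phi_s^{\mathsf a}(z_s)\big)\\
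&\hspace{8em}+M_1\Gamma_s\big(16+h(y_s-P_s)-h(y_s)\big)\Big],\\
F_{\mathsf b}={}&\sum_s\sigma_s^2\Big[M_3\psi(u_s)\big(1-\Phi^{\mathsf b}_s(z_s)\big)+\Gamma_s\,h(z_s-Z_s)\Big].
\end{aligned}$$

All terms are nonnegative. For a planted pair, they all vanish at $u_s=1$, $z_s=\mathbf w_s$, $y=0$. Also, $F(0)=O(\sum_s\sigma_s^2)$.

*2) Smoothness.* The maps $\Phi_s^{\mathsf a},\Phi_s^{\mathsf b},P_s,Z_s$ and their first two derivatives have operator norms bounded by absolute constants.

The same holds for $\Gamma_s$ as a function of $(u_1,\dots,u_s)$. Indeed, the inner sum has a bounded diagonal Hessian. Its gradient has norm at most a constant times the square root of the sum, and the sum is at most $1/2$ on the support of $\Gamma_s$.

On the support of $\Gamma_s$ we have $u_s\le1/2$, so $\chi(u_s-\frac14)=1$. Hence the gates have disjoint closed supports, and near any point only one stage contributes gated terms.

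The gated terms of stage $s$ involve only variables with scales at least $\sigma_s$. Their prefactor $\sigma_s^2$ therefore makes them $O(1)$-smooth in $x$. The remaining terms act on separate blocks of coordinates and are $O(1)$-smooth on each block. Thus $F_{\mathsf a}$ and $F_{\mathsf b}$ are $O(1)$-smooth.

*3) Proof of property 2.* Put $\delta_s=2-\Phi^{\mathsf a}_s(z_s)-\Phi_s^{\mathsf b}(z_s)$. By regularity, $\mathbf w_s$ is the only center common to the two sums. Thus $\delta_s=2(1-\phi(z_s-\mathbf w_s))$ within distance $1/2$ of $\mathbf w_s$, and $\delta_s\ge1$ elsewhere. In particular,

$$\delta_s=2\|z_s-\mathbf w_s\|^2\ \text{ if }\|z_s-\mathbf w_s\|<\tfrac14,\qquad \delta_s\ge\tfrac18\ \text{ otherwise}. \tag{8}$$

In the second case, considering $u_s\le1/2$ and $u_s>1/2$ separately gives

$$\tfrac{M_2}2(u_s-1)^2+M_3\psi(u_s)\delta_s\ge\min\{M_2/8,\,M_3/64\}\ge1.$$

This proves property 2.

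*4) Proof of property 1.* Call stage $s$ *complete* if $3/4<u_s\le9/8$ and $\|z_s-\mathbf w_s\|<1/4$. We show by induction on $s$ that $G\le\eta\sigma_s$ implies completeness. The scales are nonincreasing, so we may assume that all earlier stages are complete. In particular, $P_s=\mathbf q_s$.

Drop the index $s$ from $u,z,\mathbf w,\delta$. The three quantities

$$G_u=\sigma_s^{-2}\partial_uF,\qquad G_z=\sigma_s^{-2}\nabla_zF,\qquad G_y=\sigma_s^{-1}\nabla_yF$$

have norms at most $\eta$. In this step, $c$ denotes a constant that depends only on $\chi$.

Only gates of stages $s'\ge s$ depend on $u$, and they contribute at most $cM_1$ to $|G_u|$. Choose $M_2\ge8(cM_1+1)$. Then

$$\big|u-1+(M_3/M_2)\psi'(u)\delta\big|\le\tfrac18.$$

Since $\psi'\ge0$, and $\psi'(u)=0$ for $u\le0$, this forces $0<u\le9/8$. Hence $\psi'(u)=u$ and

$$\tfrac78\le u\big(1+(M_3/M_2)\delta\big)\le\tfrac98. \tag{9}$$

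We next show that

$$u\le\tfrac14\quad\Longrightarrow\quad\Gamma_s=1\ \text{ and }\ Z_s=\mathbf w. \tag{10}$$

The first equality follows from the definition of $\Gamma_s$, and all other gates then vanish near $x$. The term $h(z-Z_s)$ contributes at most $c$ to $\|G_y\|$. Choosing $M_1\ge8(c+1)$ gives

$$\|y_s+\nabla h(y_s-\mathbf q_s)-\nabla h(y_s)\|\le\tfrac18.$$

Since $h$ is 1-smooth, $\|y_s\|\le9/8$. Both arguments of $h$ then lie in its quadratic region, so the displayed vector equals $y_s-\mathbf q_s$. Thus $\|y_s-\mathbf q_s\|\le1/8$, and (6) gives $Z_s=\mathbf w$.

Suppose now that $\|z-\mathbf w\|\ge1/4$. By (8) and (9), $u\le9M_2/M_3\le1/4$. By (10),

$$G_z=\nabla\big[\tfrac12(\|z\|-2)_+^2\big]+\nabla h(z-\mathbf w)+\tfrac12M_3u^2\nabla\delta.$$

The last term has norm at most $cM_2^2/M_3\le1/8$. The first two terms have nonnegative components in the direction of $z-\mathbf w$.

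- If $\|z-\mathbf w\|\le4$, the component of the second term is at least $1/4$.
- Otherwise $\|z\|>3$, and the component of the first term is at least $(\|z\|-2)\frac{\|z\|-1}{\|z\|+1}\ge1/2$.

So $\|G_z\|\ge1/8>\eta$, a contradiction.

Hence $\|z-\mathbf w\|<1/4$. In this region $P_{s+1}$ is constant, and

$$G_z=2M_3u^2(z-\mathbf w)+\Gamma_s\nabla h(z-Z_s).$$

If $u\le1/4$, then (10) gives $\|z-\mathbf w\|\le\eta$. If $u>1/4$, then $\|z-\mathbf w\|\le8(4+\eta)/M_3$. In both cases $\|z-\mathbf w\|\le40/M_3$, so

$$(M_3/M_2)\delta\le\frac{3200}{M_2M_3}\le\frac18.$$

Now (9) gives $u\ge7/9>3/4$. The stage is complete, which proves property 1.

*5) Proof of property 3.* From here on, implicit constants may depend on $M_1,M_2,M_3$. Let $G_s=\sigma_s\|(G_u,G_z)\|$ be the norm of the block of $\nabla F(x)$ that belongs to stage $s$.

If $G\le\eta\sigma_s$, stage $s$ is complete. Near $x$, its gate vanishes and no gated term depends on $u_s$ or $z_s$. Its contribution to $F$ is

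$$\sigma_s^2\big[\tfrac{M_2}2(u-1)^2+M_3u^2\|z-\mathbf w\|^2\big].$$

Moreover, $G_z=2M_3u^2(z-\mathbf w)$ and $G_u=M_2(u-1)+2M_3u\|z-\mathbf w\|^2$. Thus $\|z-\mathbf w\|=O(\|G_z\|)$ and $|u-1|=O(|G_u|+\|G_z\|)$. The contribution is therefore $O(G_s^2)$.

For any other stage, all terms in its brackets except the first two in $F_{\mathsf a}$ are bounded. The effect of all terms other than these two on $G_u$ and $G_z$ is also bounded. Hence $|u-1|=O(1+|G_u|)$ and $(\|z\|-2)_+=O(1+\|G_z\|)$. The stage contributes $O(\sigma_s^2+G_s^2)$.

Finally, $\nabla_yF=M_1y$ unless some $\Gamma_s$ is nonzero. In that case $\eta\sigma_s<G$ and $\|\nabla_yF-M_1y\|=O(\sigma_s)$. In either case $\|y\|=O(G)$. Summing the contributions and using $\sum_sG_s^2\le G^2$ proves property 3 for a large enough $\ell$. ∎

### E. Proof of Lemma 4

For $s\le S$, *epoch* $s$ consists of the times $(s-1)\theta,\dots,s\theta-1$. Epochs $s>S$ are empty. Pad the protocol with zero strings through time $S\theta-1$. Regard the guesses as an extra string that agent 1 emits at time $K$ and that nobody receives. Extend all message functions arbitrarily to inputs on which they are undefined.

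The *transcript* lists all emitted strings. Since $\theta\le W+p\le\Lambda$, condition (4) bounds its length by

$$S\theta W+(S+1)\lceil\log N\rceil\le2\Lambda^2.$$

The table pairs that produce a given prefix of the transcript form a product set. Indeed, the consistency of each agent's strings with the prefix depends on at most one table.

*1) A summary of $\mathsf b$ for one epoch.* Fix the transcript before epoch $s$. We construct a function $\Sigma(\mathsf b)$ with three properties:

- it contains $\beta_s$;
- it has at most $2\Lambda^22^{p/24}+\Lambda^7$ bits;
- for pairs consistent with the earlier transcript, $(\mathsf a,\Sigma(\mathsf b))$ determines the transcript of epoch $s$.

For an empty epoch, take $\Sigma=\beta_s$. Otherwise, identify the epoch with $\mathcal G^{\theta-1}$. For each $j\in B$, the definition of $\theta$ gives a cut of capacity less than $p/24$ that separates $A\times\{0\}$ from $(j,\theta-1)$.

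No storage arc crosses this cut from the source side to the sink side. So the sink side contains every copy of $j$ and no copy of an agent in $A$. If it contains $(i,k)$, it also contains all earlier copies of $i$.

Assign any bit string $\zeta$ to the arcs of the cut. The sink side can then be simulated from $\mathsf b$, $\zeta$ and the earlier transcript, which includes the strings still in transit. Record what $j$ emits during the epoch. Let $\Sigma$ consist of these records, for all $j\in B$ and all $\zeta$, together with $\beta_s$. The records take at most $2\Lambda^22^{p/24}$ bits, and $\beta_s$ takes at most $N\lceil2\log N\rceil\le\Lambda^7$ bits.

Given $\mathsf a$ and $\Sigma$, reconstruct the epoch in time order. The strings of agents outside $B$ are computed directly. To find what $j\in B$ emits at time $k$, use the record for any $\zeta$ that agrees with the strings sent across its cut before time $k$. Delays are positive, so the rest of $\zeta$ is irrelevant. This proves the third property.

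*2) An experiment in which the secrets are drawn late.* Draw $\mathbf q_1$ uniformly. Let $\mathcal A_0^+$ be the set of tables $\mathsf a$ with $\pi_0=\mathbf q_1$, and let $\mathcal B_0^+$ be the set of all tables $\mathsf b$. For $s=1,\dots,2S$, perform three steps.

(i) Draw a fresh uniform pair from $\mathcal A_{s-1}^+\times\mathcal B_{s-1}^+$. It reproduces the earlier transcript. Run epoch $s$ on it. Let $\mathcal A_s\times\mathcal B_s$ be the set of pairs in $\mathcal A_{s-1}^+\times\mathcal B_{s-1}^+$ that give the same transcript through epoch $s$.

(ii) Draw fresh uniform $(\kappa_s,\lambda_s,\mathbf q_{s+1})$. Let $\mathcal A_s^+$ consist of the tables in $\mathcal A_s$ that satisfy (5), and $\mathcal B_s^+$ of those in $\mathcal B_s$ that satisfy (6).

(iii) Put

$$\rho_s^A=N^2|\mathcal P|\,\frac{|\mathcal A_s^+|}{|\mathcal A_s|},\qquad \rho_s^B=N^3\,\frac{|\mathcal B_s^+|}{|\mathcal B_s|}.$$

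Abort if either ratio is less than $1/2$.

Consider an outcome, consisting of all secrets and a transcript, on which this experiment does not abort. Let $p_0$ be the probability of those secrets under the uniform law. The probabilities of the outcome in the late experiment and under the planted distribution are

$$\Pr_{\rm late}=p_0\prod_{s=1}^{2S}\frac{|\mathcal A_s||\mathcal B_s|}{|\mathcal A_{s-1}^+||\mathcal B_{s-1}^+|},\qquad \Pr_{\rm planted}=p_0\,(N^5|\mathcal P|)^{2S}\,\frac{|\mathcal A_{2S}^+||\mathcal B_{2S}^+|}{|\mathcal A_0^+||\mathcal B_0^+|}.$$

The second formula holds because, for fixed secrets, the constraints (5) and (6) fix distinct table entries. The ratio telescopes:

$$\frac{\Pr_{\rm planted}}{\Pr_{\rm late}}=\prod_s\rho_s^A\rho_s^B\ \ge\ 1-\sum_s\big[(1-\rho_s^A)_++(1-\rho_s^B)_+\big]. \tag{11}$$

Let $D$ be the expectation of the last sum in the late experiment. Here and below, quantities belonging to stages after an abort count as zero.

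The probability of aborting is at most $2D$. The guesses are fixed before $\kappa_S,\dots,\kappa_{2S}$ are drawn, so the late experiment completes with some correct guess with probability at most $(S+1)/N\le1/\Lambda$. Multiply (11) by $\Pr_{\rm late}$ and sum over the outcomes with no abort and no correct guess. This gives

$$\Pr_{\rm planted}[\text{some guess is correct}]\le\frac1\Lambda+3D. \tag{12}$$

It remains to bound $D$.

*3) Deficiencies.* Initially, the two deficiencies sum to $\log|\mathcal P|\le p$. Step (i) increases their sum by minus the logarithm of the conditional probability of the epoch's transcript. The expected increase is therefore at most the length of that transcript.

A restriction in step (ii) whose ratio is at least $1/2$ adds at most $\log(2N^2|\mathcal P|)\le p$ for $\mathsf a$, or $\log(2N^3)\le p$ for $\mathsf b$. Consequently,

$$\mathbb E\operatorname{def}\mathcal A_s,\quad \mathbb E\operatorname{def}\mathcal B_s,\quad \mathbb E\big[\operatorname{def}\mathcal B_s^+\,;\ \rho_s^B\ge\tfrac12\big]\ \le\ 2\Lambda^2+(4S+1)p\le3\Lambda^2. \tag{13}$$

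*4) The ratio $\rho_s^A$.* Condition on the secrets and the transcript through step (i) of stage $s$. The mean of $(1-\rho_s^A)_+$ over the fresh secrets equals

$$\frac1N\sum_{\kappa\in[N]}\mathrm{TV}\big((\alpha_s(\kappa),\pi_s(\kappa)),\ \text{uniform}\big),$$

where $\mathsf a$ is uniform on $\mathcal A_s$. Lemma 6, Jensen's inequality and (13) give

$$\mathbb E(1-\rho_s^A)_+\le\sqrt{3\Lambda^2/N}\le2\Lambda^{-2}. \tag{14}$$

*5) The ratio $\rho_s^B$.* Under the same conditioning, let $\mathsf b$ be uniform on $\mathcal B_s$. The mean of $(1-\rho_s^B)_+$ is the total variation distance of the pair $\big(\omega_s(\mathbf q_s),\beta_s(\omega_s(\mathbf q_s))\big)$ from uniform. Let $Y$ be an independent uniform key. By the triangle inequality and data processing, this distance is at most

$$\mathrm{TV}\big((\omega_s(\mathbf q_s),\beta_s),(Y,\beta_s)\big)+\mathrm{TV}\big((Y,\beta_s(Y)),\ \text{uniform}\big). \tag{15}$$

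As in (14), the second term has expectation at most $2\Lambda^{-2}$.

For the first term, condition instead on the transcript and on all secrets drawn before epoch $s$, *except* $\mathbf q_s$. This fixes $\mathcal B_{s-1}^+$ and the function $\Sigma$, while $\mathbf q_s$ remains uniform. We may assume that there was no abort before stage $s-1$ and, if $s>1$, that $\rho^B_{s-1}\ge1/2$. Otherwise the term counts as zero for every $\mathbf q_s$. With $\mathsf b$ uniform on $\mathcal B_{s-1}^+$, define

$$\varepsilon(\mathbf q)=\mathrm{TV}\big((\omega_s(\mathbf q),\Sigma),(Y,\Sigma)\big).$$

Suppose that $\mathbf q_s=\mathbf q$ and that stage $s-1$ does not abort. The two tables drawn in step (i) are independent. The epoch's transcript $\Pi$ and the table $\beta_s$ are functions of $(\mathsf a,\Sigma)$. Given $\Pi$, the table $\mathsf b$ is uniform on $\mathcal B_s$. Hence the conditional expectation of the first term in (15) is

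$$\mathrm{TV}\big((\omega_s(\mathbf q),\beta_s,\Pi),(Y,\beta_s,\Pi)\big)\le\mathrm{TV}\big((\omega_s(\mathbf q),\Sigma,\mathsf a),(Y,\Sigma,\mathsf a)\big)=\varepsilon(\mathbf q).$$

Values of $\mathbf q$ that cause an abort contribute zero. Average over $\mathbf q$ using Lemma 6, and then apply Jensen's inequality and (13). The first term in (15) has expectation at most

$$\sqrt{\frac{3\Lambda^2+2\Lambda^22^{p/24}+\Lambda^7}{2^{p/12}}}\le\Lambda^{-2},$$

where the last inequality follows from (4).

Each stage thus contributes at most $5\Lambda^{-2}$ to $D$. Since $2S\le\Lambda$, we have $D\le5/\Lambda$. By (12), some guess is correct with probability at most $16/\Lambda\le1/10$. ∎

### F. Proof of Theorem 1

*(a)* Run two independent trials from $x^0=0$ and output the first accepted point, or $0$ if there is none. By Lemma 2, this succeeds with probability at least $3/4$ within the stated time.

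*(b)* For a scale $r>0$, define

$$f_i(x)=\begin{cases}\dfrac{L_iL_*}{\ell L_A}\,r^2F_{\mathsf a}(x/r),&i\in A,\\[2mm] \dfrac{L_iL_*}{\ell L_B}\,r^2F_{\mathsf b}(x/r),&i\in B,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{16}$$

Each $f_i$ is $L_i$-smooth, and $f(x)=(L_*r^2/\ell)F(x/r)$. Take

$$\sigma_s=1,\qquad r=\frac{\ell\epsilon}{\eta L_*},\qquad S=\Big\lfloor\frac{\eta^2L_*\Delta}{2\ell^2\epsilon^2}\Big\rfloor.$$

The hypotheses ensure $S\ge1$ and (4). For a regular pair, $f(0)-f^*\le2SL_*r^2\le\Delta$, so Assumption 2 holds.

Let agent 1 form its guesses from its output $x$ as follows. It guesses for $\kappa_s$ the key of a codeword nearest to the block $z_s$ of $x/r$. If $\|\nabla f(x)\|\le\epsilon$, then $\|\nabla F(x/r)\|\le\eta$, and all guesses are correct by property 1 of Lemma 3.

Under the planted distribution, an algorithm with success probability $2/3$ therefore gives a correct guess with probability at least $\frac23(1-2S/N)>\frac12$. Some fixed value of the shared seed does at least as well. Lemma 4 and (2) then imply that its running time is at least

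$$S\,\tau(A,B;p/24)\ge\frac S{24}\,\tau(A,B;p). \tag{17}$$

*(c)* Choose $i\ne j$ attaining $\tau_{\mathcal G}(p)$. Set $L_i=L_j=nL/2$ and all other constants to zero. Apply (b) with $A=\{i\}$ and $B=\{j\}$, so that $L_*=L/2$. Part (a) gives the matching upper bound for every $\mathbf L$ with mean $L$. ∎

### G. Proof of Theorem 2

*(a)* Run $E=\lceil\log(\Delta/\epsilon)\rceil$ phases. Phase $k=0,\dots,E-1$ starts from a common point whose gap is at most $\Delta_k=2^{-k}\Delta$. It repeats independent trials from that point, with gap bound $\Delta_k$ and accuracy $\sqrt{\mu\Delta_k}$, until one accepts. By the PL condition, the accepted point has gap at most $\Delta_k/2$.

By Lemma 2, each trial takes time $O((L/\mu+\log(np))\tau_{\mathcal G}(p))$, and the expected total number of trials is at most $2E$. By Markov's inequality, $6E$ trials suffice with probability at least $2/3$.

*(b)* Use (16) with

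$$H=\frac{\eta^2L_*}{4\ell^2\mu},\qquad \sigma_s^2=\Big(1-\frac1H\Big)^{s-1},\qquad r^2=\frac\Delta{L_*H},\qquad S=\Big\lfloor\frac H8\log\frac\Delta\epsilon\Big\rfloor.$$

The hypotheses ensure $S\ge H\ge2$, $\Delta/\epsilon>\ell^2$ and (4).

Consider a regular pair. Since $\sum_s\sigma_s^2\le H$, we have $f(0)-f^*\le\Delta$. Each tail of the sequence $(\sigma_s^2)$ sums to at most $H$ times its first term. Property 3 of Lemma 3 therefore gives

$$F\le\ell\Big(1+\frac H{\eta^2}\Big)\|\nabla F\|^2\le\frac{2\ell H}{\eta^2}\|\nabla F\|^2.$$

After rescaling,

$$\|\nabla f\|^2\ge\frac{\eta^2L_*}{2\ell^2H}\,f=2\mu(f-f^*).$$

Thus Assumptions 2 and 3 hold on all of $\mathbb R^p$.

If $f(x)-f^*\le\epsilon$, then $F(x/r)\le\ell H\epsilon/\Delta<H\sqrt{\epsilon/\Delta}$. On the other hand, $(1-1/H)^H\ge1/4$, so

$$\sum_{s=S}^{2S}\sigma_s^2\ge S\,4^{-2S/H}\ge H\sqrt{\epsilon/\Delta}.$$

By property 2 of Lemma 3, the point $x/r$ satisfies $\|z_s-\mathbf w_s\|<1/4$ for some $s\in\{S,\dots,2S\}$. The nearest-codeword guess for that stage is correct. The argument leading to (17) now applies unchanged and proves (b).

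*(c)* Use the same two agents and smoothness constants as in the proof of Theorem 1(c), and combine (a) with (b). ∎
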